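# Recursive and order-blind density estimators under missing data with feedback: exact minimax exponents

Claude

*Autonomous unpublished manuscript*

*Abstract*: We study the estimation of a density when responses are missing at random given $d$ auxiliary variables. The propensity score is unknown and may react to earlier observations, while staying in an interval $[a,b]$ with $0<a<b\le1$. The density is $\beta$-Hölder, the conditional density is $s$-Hölder in the auxiliary variables, and their density is bounded above and below on a cube. For every $L$, we determine up to a factor $n^{o(1)}$ the minimax error of estimators that know the order of arrival only through $L$ time stamps. We do so for global estimation, local estimation and the mean. Without the order, the best local rate is $n^{-1/(2+1/\beta+d/s)}$, whereas a recursive kernel estimator attains the complete-data rate $n^{-\beta/(2\beta+1)}$ when $s/d>\beta/(2\beta+1)$. For the mean, the rate is $n^{-1/2}+n^{-s/d}+\kappa^Ln^{-s/(2s+d)}$, where $\kappa=(b-a)/(b+a)$. In particular, no order-blind estimator is uniformly root-$n$ consistent, for any finite $s$.

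*Mathematics Subject Classification*: Primary 62G07, 62C20; Secondary 62L20, 62D10.

*Key words and phrases*: Density estimation; stochastic approximation algorithm; missing data; adaptive data collection; minimax lower bound.

## 1 Introduction

Recursive kernel density estimators are usually chosen because they are cheap to update. Their accuracy was compared with that of the ordinary kernel estimator by Hall and Patil (1994) and Mokkadem et al. (2009). For missing data, Dubnicka (2009) studied a Horvitz–Thompson-type kernel estimator. Slaoui (2016) introduced a recursive version and asked under which conditions it is the more accurate of the two.

With independent and identically distributed observations, recursion has no intrinsic advantage in accuracy. Indeed, averaging an estimator over all orderings of the sample cannot increase its quadratic risk. However, missingness at random in the sense of Rubin (1976) does not require independent observations. The effort spent on obtaining a measurement may depend on the measurements already obtained, through a rule that nobody records. We call this *feedback*.

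Feedback is known to bias sample means and least squares; see Nie et al. (2018) and Mikusheva and Sølvsten (2025). Remedies use known propensity scores (Hadad et al., 2021), estimated scores that converge (Kato et al., 2020), a stability condition (Shen et al., 2026), or weights computed recursively from the past (Deshpande et al., 2018). Khamaru et al. (2021) and Lin et al. (2023) study lower bounds for adaptive linear models. These bounds apply to all estimators, so they do not measure the value of the order. The preprint *Two histograms can match a full adaptive log* (2027) compares ordered and pooled records for another target, which depends on the adaptive policy itself.

In this paper we find how much of the order is needed under feedback, and what is lost without it. The main contribution is a lower bound for all estimators that use $L$ time stamps, together with a recursion in $L$ steps that matches it. For local estimation, the loss from ignoring the order is a power of $n$. This holds for every finite smoothness and however close $a$ is to $b$. The loss disappears only when $L$ reaches an explicit multiple of $\log n$. To our knowledge the lower bound is new even for $L=1$.

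Section 2 defines the estimators and Section 3 states the main results. Section 4 treats the mean, smooth propensity scores and likelihood methods, and Section 5 concludes. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

## 2 The estimators

Let $(X,T),(X_1,T_1),\dots,(X_n,T_n)$ be independent with common law $P$ on $[0,1]^d\times[0,1]$. Write $g$ for the density of $X$, $q(t|x)$ for the conditional density of $T$, and $f$ for the density of $T$. We observe $O_i=(X_i,\delta_i,\delta_iT_i)$, where $\delta_i=1$ if $T_i$ is recorded and $\delta_i=0$ otherwise. The propensity score at time $i$ is an unknown random function $\pi_i$ of the auxiliary variable, with values in $[a,b]$.

Let $K$ be a kernel and $K_h(z)=h^{-1}K(z/h)$. When $j$ is the $d$th power of an integer, divide $[0,1]^d$ into $j$ equal cubes. Let $V_j$ be the space of functions that are polynomials of degree less than $s$ on each cube. Let $\Phi_j(x)$ be the vector of an orthonormal basis of $V_j$ in $L^2([0,1]^d)$, each element being supported in one cube. Then $\sup_x|\Phi_j(x)|^2\asymp j$. Both estimators use
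$$k=\big\lfloor (n/\log^4n)^{1/d}\big\rfloor^d .$$

**One observation at a time.** Put $\eta=(2\sup_x|\Phi_k(x)|^2)^{-1}$. Let $\lambda_i=n/\lfloor n/2\rfloor$ for $i\le n/2$ and $\lambda_i=0$ afterwards. Starting from $w_0=0$ and $f_0=0$, set
$$
\begin{aligned}
f_i(t)&=(1-i^{-1})f_{i-1}(t)+i^{-1}\delta_iw_{i-1}(X_i)K_h(t-T_i),\\
w_i(x)&=w_{i-1}(x)+\eta\,\{\lambda_i-\delta_iw_{i-1}(X_i)\}\,\Phi_k(x)^\top\Phi_k(X_i).
\end{aligned}\tag{1}
$$
The first line is the recursion of Slaoui (2016) with a fixed bandwidth and with $w_{i-1}$ in place of $\pi_i^{-1}$. The second is a Robbins–Monro step, which adapts the predictable weights of Deshpande et al. (2018).

**One block at a time.** Cut the sample into $L$ consecutive blocks of size at least $\lfloor n/L\rfloor$, and let $\mathbb P_l$ be the empirical mean over block $l$. Take the stepsize $\gamma=2/(a+b)$. Starting from $r_1=1$, define $r_l\in V_k$ for $2\le l\le L$ by
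$$\mathbb P_1[r_lv]=\mathbb P_1[r_{l-1}v]-\gamma\,\mathbb P_l[\delta r_{l-1}v]\qquad\text{for all }v\in V_k.\tag{2}$$
For a $d$th power $k'\le k$, let $\widehat m_t$ minimize $\mathbb P_1[\delta\{K_h(t-T)-v(X)\}^2]$ over $v\in V_{k'}$. We define
$$\widehat f_L(t)=\gamma\sum_{l=2}^L\mathbb P_l\big[\delta\, r_{l-1}(X)K_h(t-T)\big]+\mathbb P_1[r_L\widehat m_t].\tag{3}$$
The result is truncated to $[0,M]$, with $M$ as in (A3) below. It is set to zero if one of the linear systems is singular. Replacing $K_h(t-T)$ by $T$ gives an estimator of $\mathbb E[T]$.

## 3 Assumptions and main results

**Definition 1.** An estimator *uses $L$ time stamps* if there is a nonrandom partition of $\{1,\dots,n\}$ into at most $L$ sets $I_l$ such that the estimator is a function, possibly randomized, of the multisets $\{O_i:i\in I_l\}$. It is *order-blind* if $L=1$.

The sets $I_l$ need not be intervals. Every estimator uses $n$ time stamps, and (3) uses $L$. The nonrecursive Horvitz–Thompson-type estimator with Nadaraya–Watson propensity scores is order-blind, for any symmetric bandwidth selector.

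Let $\mathcal H^s(M)$ be the class of functions whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $M$, those of highest order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$. Fix $\beta,s>0$ and $0<a<b\le1$. We make three assumptions.

**(A1)** $K$ is bounded and supported in $[-1,1]$, $\int K=1$, and $\int z^jK(z)\,dz=0$ for integers $1\le j<\beta$.

**(A2)** There is a filtration $(\mathcal F_i)_{i\ge0}$ such that $O_i$ is $\mathcal F_i$-measurable, $(X_i,T_i)$ is independent of $\mathcal F_{i-1}$, and
$$\mathbb P[\delta_i=1\mid\mathcal F_{i-1},X_i,T_i]=\pi_i(X_i),$$
where $\pi_i$ is an $\mathcal F_{i-1}$-measurable random function with values in $[a,b]$.

**(A3)** $M^{-1}\le g\le M$, $q(t|\cdot)\in\mathcal H^s(M)$ for every $t$, and $f$, extended by zero to $\mathbb R$, belongs to $\mathcal H^\beta(M)$.

Replacing $\pi_i$ by its conditional expectation given $O_1,\dots,O_{i-1}$ leaves the law of the observations unchanged. The model is therefore the same if the mechanism may use only the observed past.

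We take $M$ large enough that $\mathcal H^\beta(M/2)$ contains a smooth density $q_0$ which is positive on $(0,1)$ and zero elsewhere. Fix $t_0\in(0,1)$ and consider the three risks
$$MWISE=\mathbb E\int(\widehat f-f)^2f,\qquad MSE=\mathbb E\{\widehat f(t_0)-f(t_0)\}^2,\qquad \mathbb E(\widehat\mu-\mathbb E[T])^2 .$$
Let $\mathcal R^{\rm glo}_{n,L}$, $\mathcal R^{\rm loc}_{n,L}$ and $\mathcal R^{\rm mean}_{n,L}$ be the square roots of the corresponding minimax risks. The infimum is over estimators using $L$ time stamps. The supremum is over all pairs of a law and a mechanism satisfying (A2) and (A3). Put
$$\rho=\frac{s}{2s+d},\qquad \kappa=\frac{b-a}{b+a},\qquad L_0=\Big\lceil\frac{\log n}{\log(1/\kappa)}\Big\rceil .$$
We write $A\doteq B$ if $\log(A/B)=o(\log n)$, uniformly in $L$. Constants $c,C$ depend only on the fixed parameters, and $n$ is large.

**Proposition 1 (Risk of $f_n$).** *Under (A1)–(A3), for $0<h\le1$,*
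$$\sup_t\mathbb E\{f_n(t)-f(t)\}^2\le C\{h^{2\beta}+(nh)^{-1}+k^{-2s/d}\}.$$

**Proposition 2 (Risk of $\widehat f_L$).** *Assume (A1)–(A3), $L\le L_0$ and $n^{-1}\le h\le1$. Put $D_h=h^\beta+(nh)^{-1/2}+n^{-s/d}$.*

1. *At every $t$, the root mean squared error of $\widehat f_L(t)$ is at most*
$$n^{o(1)}\big[D_h+\kappa^L\{k'^{-s/d}+(k'/(nh))^{1/2}\}\big].$$
2. *The root $MWISE$ of $t\mapsto\widehat f_L(\lfloor nt\rfloor/n)$ is at most*
$$n^{o(1)}\big[D_h+\kappa^L\{k'^{-s/d}+(k'/n)^{1/2}\}\big].$$
3. *The estimator of the mean satisfies the bound of Part 2 with $n^{-1/2}+n^{-s/d}$ in place of $D_h$.*

Our main theorem shows that no other use of $L$ time stamps gives better exponents.

**Theorem 1 (Minimax rates with $L$ time stamps).** *In the model (A2)–(A3), uniformly in $1\le L\le n$,*
$$
\begin{aligned}
\mathcal R^{\rm glo}_{n,L}&\doteq n^{-\beta/(2\beta+1)}+n^{-s/d}+\kappa^Ln^{-\rho},\\
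\mathcal R^{\rm loc}_{n,L}&\doteq n^{-\beta/(2\beta+1)}+n^{-s/d}+(\kappa^Ln^{-\rho})^{\beta/(\beta+\rho)},\\
\mathcal R^{\rm mean}_{n,L}&\doteq n^{-1/2}+n^{-s/d}+\kappa^Ln^{-\rho}.
\end{aligned}
$$

In each line the first term is the complete-data rate. The second is present even when the whole order is known. The third is the cost of knowing the order only in part.

The constant $\kappa$ arises in two dual ways. Recursion (2) is Richardson's iteration, whose optimal contraction factor is $\min_\gamma\max_{\pi\in[a,b]}|1-\gamma\pi|=\kappa$ (Saad, 2003, Chapter 4). On the other side, the signed law with masses $b/(b-a)$ at $a$ and $-a/(b-a)$ at $b$ has mean zero and total variation $1/\kappa$. We show that feedback turns a small modification of it into a signed mechanism which erases the information in one unordered block.

### 3.1 Global density estimation

The optimal choices in (3) are
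$$h=n^{-1/(2\beta+1)},\qquad k'\asymp n^{d/(2s+d)}.\tag{4}$$
The corollaries below follow by comparing exponents in Theorem 1 and Proposition 1.

**Corollary 1.** *In the model (A2)–(A3), let $s/d\ge\beta/(2\beta+1)$ and $L=L_n$. Then $\mathcal R^{\rm glo}_{n,L}\doteq n^{-\beta/(2\beta+1)}$ if and only if*
$$\liminf_{n\to\infty}\frac{L}{\log n}\ge\frac{\beta/(2\beta+1)-\rho}{\log(1/\kappa)} .$$
*In particular, order-blind estimators reach the complete-data exponent if and only if $s\ge\beta d$.*

### 3.2 Local density estimation

Here the optimal bandwidth depends on the number of time stamps:
$$h=\max\big\{n^{-1/(2\beta+1)},(\kappa^Ln^{-\rho})^{1/(\beta+\rho)}\big\},\qquad k'\asymp(nh)^{d/(2s+d)}.\tag{5}$$

**Corollary 2.** *Assume (A1)–(A3). If $L=o(\log n)$, then*
$$\mathcal R^{\rm loc}_{n,L}\doteq n^{-1/(2+1/\beta+d/s)}.$$
*If $s/d>\beta/(2\beta+1)$, the recursive estimator (1) with $h=n^{-1/(2\beta+1)}$ has root $MSE$ of order at most $n^{-\beta/(2\beta+1)}$. In that case, this exponent can be reached with $L=L_n$ time stamps if and only if*
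$$\liminf_{n\to\infty}\frac{L}{\log n}\ge\frac{\beta d}{(2\beta+1)(2s+d)\log(1/\kappa)} .$$

The order-blind rate is the usual rate for a density of $d+1$ variables with these smoothness indices, although $f$ is univariate.

The loss is caused by feedback, and not merely by variation in time. If the $\pi_i$ are nonrandom, a randomly shuffled sample still satisfies (A2). Running (1) on it gives an order-blind estimator which obeys Proposition 1.

## 4 Applications

### 4.1 The mean and smooth propensity scores

Let $s\ge d/2$. By Theorem 1, the mean can be estimated at the rate $n^{-1/2+o(1)}$ if and only if
$$\liminf_{n\to\infty}\frac L{\log n}\ge\frac{d}{(4s+2d)\log(1/\kappa)}.$$
For independent and identically distributed observations with an $\alpha$-Hölder propensity score, the root-$n$ threshold is $\alpha+s=d/2$, under conditions on the design (Robins et al., 2009, 2017). The smoothness of the response then compensates for a rough propensity score. Under feedback, order-blind estimators lose this property.

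**Theorem 2 (Smooth propensity scores).** *Add to (A2)–(A3) the condition that every $\pi_i$ belongs to $\mathcal H^\alpha(M)$, where $\alpha>0$. Put $\rho_\alpha=(\alpha+s)/(2s+d)$.*

1. *If $\alpha<d/2$, then $\mathcal R^{\rm mean}_{n,1}$ and $\mathcal R^{\rm glo}_{n,1}$ are at least $n^{-\rho_\alpha-o(1)}$, and $\mathcal R^{\rm loc}_{n,1}\ge n^{-\beta\rho_\alpha/(\beta+\rho_\alpha)-o(1)}$.*
2. *If $\alpha\le s$, then $\mathcal R^{\rm mean}_{n,1}\doteq n^{-1/2}+n^{-\rho_\alpha}$.*

Thus an order-blind estimator needs $\alpha\ge d/2$ to be uniformly root-$n$ consistent, however large $s$ is.

### 4.2 Examples

**Likelihood methods.** For a mechanism depending on the observed past, the likelihood of $P$ is proportional to $\prod_ig(X_i)q(T_i|X_i)^{\delta_i}$. This is symmetric in the observations. The lower bounds with $L=1$ therefore apply to sieve and penalized maximum likelihood. They also apply to Bayes estimators whose prior makes $P$ and the mechanism independent.

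This resembles the example of Robins and Ritov (1997), and as there, the least favourable mechanism depends on $P$. In their example the successful estimator is given the propensity score. Here nobody knows it.

**Sample splitting.** An estimator that treats each of a fixed number of folds symmetrically uses a bounded number of time stamps. It cannot improve on the order-blind exponents, even if the folds follow the order of time.

**Twice differentiable densities.** For $\beta=s=2$, the minimax squared errors are as follows, up to $n^{o(1)}$.

| | $MWISE$ | $MSE$ | Mean |
|---|---|---|---|
| Recursive, $d\le4$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-1}$ |
| Order-blind, $d=1$ | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-4/5}$ |
| Order-blind, $d=2$ | $n^{-2/3}$ | $n^{-4/7}$ | $n^{-2/3}$ |
| Order-blind, $d=4$ | $n^{-1/2}$ | $n^{-4/9}$ | $n^{-1/2}$ |

## 5 Conclusion

When missingness may depend on past observations, a recursive estimator can be more accurate than every order-blind estimator by a power of $n$. In the model (A2)–(A3), we have found this power for every number of time stamps.

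The results concern worst-case risks. They leave open the factors $n^{o(1)}$, adaptation to unknown smoothness, and the exact rates for smooth propensity scores outside Part 2 of Theorem 2.

## A Technical proofs for the recursive estimators

Write $\|\cdot\|$ for the norm of $L^2([0,1]^d)$. Fix $t$, and put $Y=K_h(t-T)$ and $m(x)=m_t(x)=\mathbb E[Y|X=x]$. By (A1) and (A3),
$$m\in\mathcal H^s(C),\qquad \mathbb E[Y^2|X]\le C/h,\qquad|\mathbb E\,m(X)-f(t)|\le Ch^\beta .$$
Taylor's formula gives nonrandom $p_j\in V_j$ with $\sup|m-p_j|\le Cj^{-s/d}$. For the mean take $Y=T$; the same facts hold with $h=1$ and no bias. By (A2), $\delta_i\{Y_i-m(X_i)\}$ has mean zero given $\mathcal F_{i-1}$ and $X_i$.

We use Freedman's inequality in the form of Tropp (2011, Corollary 1.3). Let $D_i$ be $d_1\times d_2$ martingale differences with operator norm at most $R$. Suppose that $\sum\mathbb E[D_iD_i^\top|\mathcal F_{i-1}]$ and $\sum\mathbb E[D_i^\top D_i|\mathcal F_{i-1}]$ have norm at most $\sigma^2$. Then
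$$\mathbb P\Big[\big\|\textstyle\sum D_i\big\|_{\rm op}\ge x\Big]\le(d_1+d_2)\exp\Big(-\dfrac{x^2/2}{\sigma^2+Rx/3}\Big).\tag{6}$$

**Lemma 1.** *Let $L\le L_0$, $n_*=\lfloor n/L\rfloor$, $j\le k$ and $y_j=(j/n_*)^{1/2}\log n$. Let $\bar\pi_l$ be the average of the $\pi_i$ over block $l$. With probability at least $1-n^{-2}$, for all $l\le L$ and $v,w\in V_j$,*
$$\Big|\mathbb P_l[\delta vw]-\int\bar\pi_lvwg\Big|+\Big|\mathbb P_1[vw]-\int vwg\Big|\le Cy_j\|v\|\|w\| .$$

*Proof.* In the basis $\Phi_j$, both bilinear forms are block diagonal with blocks of bounded size. Each of the $O(jL)$ nonzero entries is an average of at least $n_*$ martingale differences. These are bounded by $Cj$ and have conditional variance at most $Cj$. Since $y_j=O(\log^{-1/2}n)$, inequality (6) shows that an entry exceeds $y_j$ in absolute value with probability at most $2e^{-c\log^2n}$. A union bound concludes. ∎

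### A.1 Proof of Proposition 1

Put $e_i=\lambda_i-\delta_iw_{i-1}(X_i)$. As $\eta|\Phi_k|^2\le1/2$,
$$
\begin{aligned}
\|w_i\|^2&\le\|w_{i-1}\|^2+\eta\{2e_iw_{i-1}(X_i)+e_i^2/2\}\\
&\le\|w_{i-1}\|^2+\eta\{2\lambda_iw_{i-1}(X_i)+\lambda_i^2-\delta_iw_{i-1}^2(X_i)\}.
\end{aligned}
$$
Using $\pi_i\ge a$, $g\ge M^{-1}$ and $2\lambda w\le aw^2/2+2\lambda^2/a$, we obtain
$$\mathbb E\|w_i\|^2\le\Big(1-\frac{a\eta}{2M}\Big)\mathbb E\|w_{i-1}\|^2+C\eta\lambda_i^2 .$$
Hence $\mathbb E\|w_i\|^2\le C$ and $\mathbb Ee_i^2\le C$ for all $i$, and $\mathbb E\|w_n\|^2\le Ce^{-cn/k}$.

We have $\sum\lambda_i=n$ and $\int w_np_k=\eta\sum e_ip_k(X_i)$. Therefore
$$
\begin{aligned}
f_n(t)-\mathbb Em(X)={}&\frac1n\sum\delta_iw_{i-1}(X_i)\{Y_i-m(X_i)\}+\frac1n\sum\lambda_i\{m(X_i)-\mathbb Em(X)\}\\
&-\frac1n\sum e_i(m-p_k)(X_i)-\frac1{\eta n}\int w_np_k .
\end{aligned}
$$
The first two terms are martingale averages, with second moments $O(1/(nh))$ and $O(1/n)$. The last two have second moments $O(k^{-2s/d})$ and $O(e^{-cn/k})$. ∎

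### A.2 Proof of Proposition 2

Let $E_l$ be the event that the inequalities of Lemma 1 hold for blocks $1,\dots,l$ and $j\in\{k,k'\}$. It is determined at the end of block $l$. Because of the truncation, the complement of $E_L$ contributes $O(n^{-2})$ to the risks.

On $E_1$, the norm $|v|_1=(\mathbb P_1v^2)^{1/2}$ is equivalent to $\|v\|$ on $V_k$ and on $V_{k'}$. Define $H_l$ on $V_k$ by $\mathbb P_1[(H_lv)w]=\mathbb P_l[\delta vw]$. This operator is self-adjoint for $|\cdot|_1$, and on $E_l$ its spectrum lies in $[a-Cy_k,b+Cy_k]$. By (2), $r_l=(I-\gamma H_l)r_{l-1}$. Thus, on $E_l$,
$$|r_l|_1\le(\kappa+Cy_k)^{l-1}.\tag{7}$$
These bounds have a bounded sum, and the last one is $n^{o(1)}\kappa^L$.

Summing (2) with $v=p_k$ gives $\gamma\sum_{l\ge2}\mathbb P_l[\delta r_{l-1}p_k]=\mathbb P_1[(1-r_L)p_k]$. Before truncation, therefore,
$$
\begin{aligned}
\widehat f_L(t)-\mathbb P_1m={}&\gamma\sum_{l\ge2}\mathbb P_l[\delta r_{l-1}(Y-m)]\\
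&+\Big\{\gamma\sum_{l\ge2}\mathbb P_l[\delta r_{l-1}(m-p_k)]-\mathbb P_1[(1-r_L)(m-p_k)]\Big\}\\
&+\mathbb P_1[r_L(\widehat m_t-m)].
\end{aligned}
$$
On $E_L$ we may replace $r_{l-1}$ by $r_{l-1}\mathbf 1_{E_{l-1}}$ in the first term. It then becomes a martingale sum with second moment $O(1/(n_*h))$. The second term is $O(k^{-s/d})$ on $E_L$, by (7) and the Cauchy–Schwarz inequality. Moreover $\mathbb E\{\mathbb P_1m-f(t)\}^2\le C(h^{2\beta}+1/n_*)$.

For the third term, split $\widehat m_t$ into the least squares fits of $m$ and of $Y-m$. The first fit is within $Ck'^{-s/d}$ of $m$ in the norm $|\cdot|_1$, because least squares reproduces $p_{k'}$ and contracts the seminorm $(\mathbb P_1[\delta v^2])^{1/2}$. The second fit contributes $z^\top S(t)$, where
$$z=\big(\mathbb P_1[\delta\Phi_{k'}\Phi_{k'}^\top]\big)^{-1}\mathbb P_1[r_L\Phi_{k'}],\qquad S(t)=\mathbb P_1[\delta\Phi_{k'}(Y-m)].$$
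On $E_L$ we have $|z|\le C|r_L|_1$. Orthogonality of martingale differences gives $\mathbb E|S(t)|^2\le Ck'/(n_*h)$. This proves Parts 1 and 3.

For Part 2, use the grid $z_j=j/n$, $0\le j<n$. Replacing $f$ by its values on the grid costs $O(n^{-\min(\beta,1)})=O(D_h)$. We keep the pointwise bounds for all terms except $z^\top S(t)$. Since the vector $z$ does not depend on $t$,
$$n^{-1}\sum_j\{z^\top S(z_j)\}^2\le|z|^2\,\Big\|\sum_{i\le n_1}D_i\Big\|^2_{\rm op}.$$
Here $n_1$ is the size of the first block, and
$$D_i=n_1^{-1}\delta_i\Phi_{k'}(X_i)\xi_i^\top,\qquad \xi_i=n^{-1/2}\big(K_h(z_j-T_i)-m_{z_j}(X_i)\big)_j .$$
We have $|\xi_i|^2\le C/h$. For a unit vector $v$, the Cauchy–Schwarz inequality gives
$$\mathbb E[(v^\top\xi_i)^2|X_i]\le M\int\Big(\frac1n\sum_j|K_h(z_j-t)|\Big)\Big(\sum_jv_j^2|K_h(z_j-t)|\Big)dt\le C .$$
So (6) applies with $\sigma^2=C(k'+h^{-1})/n_1$ and $R=C(k'/h)^{1/2}/n_1\le C\sigma$. Integrating it gives $\mathbb E\|\sum D_i\|_{\rm op}^2\le C\sigma^2\log^2n$. As $f\le M$, Part 2 follows. ∎

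### A.3 Upper bounds in Theorem 1

For $L\le L_0$, insert (4) and (5) in Proposition 2, using the value of $k'$ from (4) for the mean. For $L>L_0$, use $L_0$ blocks. Since $\kappa^{L_0}\le1/n$, the third term of each rate is then smaller than the first. ∎

### A.4 Upper bound in Theorem 2

Take $L=1$, $Y=T$ and $k'=2^{Jd}\asymp n^{d/(2s+d)}$. The estimator equals $\mathbb P_1[\delta\widehat wT]$, where $\widehat w\in V_{k'}$ solves $\mathbb P_1[\delta\widehat wv]=\mathbb P_1v$ for all $v\in V_{k'}$.

The random function $1/\bar\pi_1$ belongs to $\mathcal H^\alpha(C)$. As $\alpha\le s$, its orthogonal projections $w^{(j)}$ on the nested spaces $V_{2^{jd}}$ satisfy $\|w^{(j)}-1/\bar\pi_1\|\le C2^{-j\alpha}$. On the event of Lemma 1, for $v\in V_{k'}$,
$$\mathbb P_1[\delta(\widehat w-w^{(J)})v]=\int(1-\bar\pi_1w^{(J)})vg+O(y_{k'}\|v\|).$$
Take $v=\widehat w-w^{(J)}$. Since $y_{k'}\le C2^{-Js}\log n$, we get $\|\widehat w-w^{(J)}\|\le C2^{-J\alpha}\log n$.

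Put $p=p_{k'}$ and $N(v)=\mathbb P_1[\delta v(T-p)]-\int\bar\pi_1v(m-p)g$. The error of the estimator is
$$N(\widehat w)+\int(\bar\pi_1\widehat w-1)(m-p)g+\Big(\mathbb P_1p-\int pg\Big).$$
The second term is $O(n^{-\rho_\alpha}\log n)$, and the third has second moment $O(1/n)$.

For nonrandom $v$, $N(v)$ is a martingale average with variance at most $C\|v\|^2/n$. Its supremum $S_j$ over the unit ball of $V_{2^{jd}}$ therefore satisfies $\mathbb ES_j^2\le C2^{jd}/n$. Telescoping along the $w^{(j)}$ gives
$$|N(\widehat w)|\le C\log n\sum_{j=0}^J2^{-j\alpha}S_j .$$
The right-hand side has $L^2$ norm at most $n^{o(1)}(n^{-1/2}+n^{-\rho_\alpha})$. ∎

## B Lower bounds for estimators using $L$ time stamps

Take $T$ independent of $X$ and a constant propensity score. The classical complete-data bounds (see Tsybakov, 2009, Chapter 2) then give the first term in each line of Theorem 1, and the term $n^{-1/2}$ in Theorem 2. The weight $f$ plays no role, since the perturbations can be placed where $q_0$ is bounded below.

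### B.1 Reduction to two mixtures

We use mixtures over random signs, as in Robins et al. (2009). Fix three smooth functions:

- $\varphi\ge0$, supported in $[1/3,2/3]^d$, with $\int\varphi=1$;
- $\chi$, with values in $[0,1]$ and compact support in $(0,1)^d$, equal to one on the support of $\varphi$;
- $\psi$, supported in $[-1,1]$, with $\int\psi=0$, $\psi(0)\ne0$ and $\int z\psi(z)\,dz\ne0$.

In this appendix the number $k$ of cubes is a free parameter. On each cube, $\varphi$ and $\chi$ denote the copies obtained by translating and dilating the argument. Let $h\le h_0=\min(t_0,1-t_0)/2$, and put $\psi_h(t)=\psi((t-t_0)/h)$ and $B=c_0k^{-s/d}$.

Give each cube a sign. Take $g=1$ and, on a cube of sign $\sigma$,
$$q(t|x)=q_0(t)+\sigma B\varphi(x)\psi_h(t).$$
Then $f=q_0+B\bar\sigma\psi_h$, where $\bar\sigma$ is the average sign. For small $c_0,c_1\in(0,1)$, (A3) holds whenever $B|\bar\sigma|\le2c_1h^\beta$. Under hypothesis $\theta\in\{0,1\}$, the signs are independent with mean $\theta\nu$, where $0<\nu<1$.

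**Lemma 2.** *Let $k\nu^2\to\infty$ and $B\nu\le c_1h^\beta$. Suppose that, for every partition into at most $L$ sets, there are admissible mechanisms, depending on $\theta$ and the signs, such that the laws of the multisets under the two hypotheses are at total variation distance $o(1)$, uniformly in the partition. Then $\mathcal R^{\rm loc}_{n,L}\ge cB\nu$. If $h=h_0$, the same bound holds for $\mathcal R^{\rm glo}_{n,L}$ and $\mathcal R^{\rm mean}_{n,L}$.*

*Proof.* With probability tending to one, $|\bar\sigma-\theta\nu|\le\nu/4$, and then (A3) holds. An estimator with root risk below $cB\nu$ yields an estimator of $\bar\sigma$ with root risk below $\nu/8$. In the global case this is obtained by projecting on $\psi_h$. Comparing it with $\nu/2$ gives a test whose two error probabilities are at most $1/4+o(1)$. This contradicts the hypothesis on the total variation. ∎

### B.2 A signed mechanism that erases the sign

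**Lemma 3.** *For integers $u,v\ge1$ there is a real polynomial $R(x,y)=\sum R_{ij}x^iy^j$, with monomials of total degree between $u$ and $u+v$, such that*
$$R(x,1)=R(1,y)=1,\qquad R(z,z)=\Big(1+\frac uv\Big)z^u-\frac uvz^{u+v}.$$
*For $v=1$ one can have $\|R\|_1:=\sum|R_{ij}|=2u+1$.*

*Proof.* For $v=1$ take
$$R_0(x,y)=\sum_{i=0}^ux^iy^{u-i}-\sum_{i=1}^ux^iy^{u+1-i}.$$
For $v\ge2$, the required diagonal and $R_0(z,z)$ both have value one and derivative zero at $z=1$. Their difference is thus $(1-z)^2G(z)$, where the monomials of $G$ have degrees between $u$ and $u+v-2$. Take $R=R_0+(1-x)(1-y)G(x)$. ∎

Fix $\tau,\varepsilon\in(0,1)$. Let $u,v\le n$ and $\Delta=a/u$ satisfy $v\Delta\le(1-\tau)(b-a)$. For $n^{-1/(2\beta+1)}\le h\le h_0$, take
$$k=\big\lceil(nh\log^4n)^{1/(2s+d)}\big\rceil^d,\quad\text{so that}\quad B\asymp(nh\log^4n)^{-\rho},\quad\frac{nhB^2}k\le\frac1{\log^4n}.\tag{8}$$

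Consider an experiment in two stages, with independent Poisson numbers of units of means $2n\tau$ and $2n(1-\tau)$. In the first stage the propensity score is $a$. Each cube then receives a *level* $m\in\{0,\dots,v\}$. Its propensity score in the second stage is
$$a+m\Delta\chi(x)/(1-\tau)\in[a,b].\tag{9}$$

In one cube of sign $\sigma$, the observations of the two stages form Poisson configurations $\xi$ and $\xi'$. Denote their laws by $A_\sigma$ and $A'_{\sigma,m}$. For real weights $\omega(m|\xi)$, let $Q_\sigma[\omega]$ be the image of the signed measure
$$\sum_m\omega(m|\xi)\,A_\sigma(d\xi)\,A'_{\sigma,m}(d\xi')$$
under the map $(\xi,\xi')\mapsto\xi+\xi'$, which forgets the stages.

**Lemma 4.** *Let $\Gamma=1+2u/v+\varepsilon(v+1)\|R\|_1$. There are positive numbers $p_0,\dots,p_v$ with sum one, and weights $\omega_+,\omega_-$, such that for all $\sigma$, $m$ and $\xi$,*
$$\sum_m\omega_\sigma(m|\xi)=1,\qquad|\omega_\sigma(m|\xi)|\le\Gamma p_m,\qquad\big\|Q_+[\omega_+]-Q_-[\omega_-]\big\|_{TV}\le n^{-3}.$$

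*Proof.* We first obtain exact equality with unbounded weights, and then truncate them.

For a function $\pi$ on the cube and a real number $y$, define an intensity $\mu(\pi,y)$ by
$$
\begin{cases}
2n\{1-\pi(x)\}\,dx&\text{for incomplete observations},\\
2n\{\pi(x)q_0(t)+yB\varphi(x)\psi_h(t)\}\,dx\,dt&\text{for complete observations}.
\end{cases}
$$
It is affine in $(\pi,y)$. It is nonnegative for $a\le\pi\le1$, bounded $y$ and large $n$. The first stage has intensity $\tau\mu(a,\sigma a)$. Since $\chi\varphi=\varphi$, the two stages together, at level $m$, have intensity $\mu(a+m\Delta\chi,\sigma(u+m)\Delta)$.

For $0\le j\le u+v$, let $A_{\sigma,j}$ be the Poisson law with intensity $\tau\mu(a,\sigma(a-2j\Delta/\tau))$. Note that $j\Delta\le1$. Put $W_{\sigma,j}=dA_{\sigma,j}/dA_\sigma$, so that $W_{\sigma,0}=1$. Intensities add under superposition, denoted by $*$. Hence, whenever $i+j=u+m$,
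$$A_{+,j}*A'_{+,m}=A_{-,i}*A'_{-,m},\tag{10}$$
because both sides are Poisson with intensity $\mu(a+m\Delta\chi,(i-j)\Delta)$. Define
$$\omega_+^*(m|\xi)=\sum_{i+j=u+m}R_{ij}W_{+,j}(\xi),\qquad\omega_-^*(m|\xi)=\sum_{i+j=u+m}R_{ij}W_{-,i}(\xi).$$
The identities $R(1,y)=R(x,1)=1$ give $\sum_m\omega^*_\sigma(m|\xi)=W_{\sigma,0}=1$. Identity (10) gives $Q_+[\omega_+^*]=Q_-[\omega_-^*]$.

Let $\Lambda$ be the intensity of $A_\sigma$. That of $A_{\sigma,j}$ is $(1+\zeta)\Lambda$, where
$$\int\zeta\,d\Lambda=0,\qquad|\zeta|\le CB,\qquad\int\zeta^2d\Lambda\le CnhB^2/k,$$
with $C$ independent of $u$, $v$ and $j$. Thus $W_{\sigma,j}=\prod_{o\in\xi}(1+\zeta(o))$. By (8), for $|y|\le\log^2n$,
$$\mathbb E\,W_{\sigma,j}^y=\exp\int\{(1+\zeta)^y-1-y\zeta\}\,d\Lambda\le C .$$
Let $\mathcal B_\sigma$ be the set where $|W_{\sigma,j}-1|>\varepsilon$ for some $j$. Markov's inequality with $y=\pm\log^2n$ gives $A_\sigma(\mathcal B_\sigma)\le Cne^{-c\log^2n}$.

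Let $R_m$ be the coefficient of $z^{u+m}$ in $R(z,z)$, and set $p_m=(|R_m|+\varepsilon\|R\|_1)/\Gamma$. These numbers have sum one, and $|\omega_\sigma^*(m|\xi)|\le\Gamma p_m$ outside $\mathcal B_\sigma$. Take $\omega_\sigma=\omega_\sigma^*$ outside $\mathcal B_\sigma$, and $\omega_\sigma(m|\xi)=p_m$ on $\mathcal B_\sigma$. By the Cauchy–Schwarz inequality, this changes $Q_\sigma$ by at most $C\|R\|_1A_\sigma(\mathcal B_\sigma)^{1/2}$. The construction in Lemma 3 has $\|R\|_1\le n^C$, so the change is $o(n^{-3})$. ∎

### B.3 From signed mechanisms to true mechanisms

**Lemma 5.** *In the setting of Lemma 4, let $\nu\Gamma^L\le1/2$. Then the mechanisms required in Lemma 2 exist. On each cube, their propensity scores have the form (9).*

*Proof.* We may suppose that the partition has exactly $L$ sets, by decreasing $L$. Run one copy of the two-stage experiment for each $I_l$, with the same signs. In a cube of sign $\sigma$, given the first stages $\xi_1,\dots,\xi_L$, draw the levels with probabilities
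$$\frac{\prod_lp_{m_l}+\theta\sigma\nu\prod_l\omega_\sigma(m_l|\xi_l)}{1+\theta\sigma\nu}.\tag{11}$$
Do this independently for different cubes. By Lemma 4, these numbers are positive and have sum one. Moreover, the marginal law of $(m_l)_{l\in S}$ is given by (11) with the products restricted to $S$. It therefore depends only on $(\xi_l)_{l\in S}$.

*The two hypotheses are indistinguishable.* The sign $\sigma$ has probability $(1+\theta\sigma\nu)/2$. So the $L$ pooled configurations in one cube have law
$$\frac12\sum_{\sigma=\pm}Q_\sigma[p]^{\otimes L}+\frac{\theta\nu}2\Big(Q_+[\omega_+]^{\otimes L}-Q_-[\omega_-]^{\otimes L}\Big).$$
As $\|Q_\sigma[\omega_\sigma]\|_{TV}\le\Gamma$, the second term has norm at most $\nu L\Gamma^{L-1}n^{-3}\le n^{-2}$. The cubes are independent and $k\le n$. The laws of the full pooled configurations under the two hypotheses are thus at distance $O(1/n)$.

*Passage to $n$ observations.* With probability $1-O(Le^{-cn})$, each copy has at least $n$ units. Otherwise use a fresh sample with propensity score $a$. In copy $l$, select $|I_l|$ units uniformly at random. Assign them to the times in $I_l$, first stage first. The multiset seen on $I_l$ is a uniform subsample of the pooled configuration, so the total variation distance remains $o(1)$.

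It remains to verify (A2) for fixed signs. Put in $\mathcal F_0$ the sizes of the stages, the selected positions, and the unselected first-stage observations. Draw the levels of copy $l$ just before its first selected second-stage unit arrives, from their conditional law given the levels already drawn. By the marginal property of (11), this uses only the first stages of copy $l$ and of the copies whose levels were drawn earlier. All of these are known at that time. Each arriving pair $(X_i,T_i)$ is independent of the past, and its propensity score is given by (9), with $m=0$ in the first stage. ∎

### B.4 The third terms in Theorem 1

It suffices to consider $L\le L_0$. Take $v=\lfloor(1-\tau)(b-a)u/a\rfloor$. Choose $\tau$ small, $u$ large, and then $\varepsilon$ small, all independent of $n$. This makes $\Gamma$ as close as we wish to
$$1+\frac{2a}{b-a}=\frac1\kappa .$$
Suppose that $D$ satisfies
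$$(nh)^{-1/2}\le D\le\min\big\{h^\beta,\ \Gamma^{-L}(nh)^{-\rho}\log^{-2}n\big\}.\tag{12}$$
Put $\nu=c_2D/B$ with $c_2$ small. By (8) and $4\rho<2$, we have $\nu\Gamma^L\le1/2$, $B\nu\le c_1h^\beta$ and $k\nu^2\ge c_2^2\log^4n$. Lemmas 2 and 5 then give the lower bound $cD$.

For the global risk and the mean, take $h=h_0$ and $D=\Gamma^{-L}n^{-\rho}\log^{-2}n$. For the local risk, take $D=h^\beta$ with $h^{\beta+\rho}=\Gamma^{-L}n^{-\rho}\log^{-2}n$. In each case the second inequality of (12) holds. If the first fails, $D$ is at most a constant times the complete-data rate, and the bound $cD$ holds anyway.

Finally, for any $\epsilon>0$ we can choose $\Gamma$ such that $\Gamma^{-L}\ge\kappa^Ln^{-\epsilon}$ for all $L\le L_0$ and large $n$. ∎

### B.5 The second terms in Theorem 1

Here the whole order is known. Fix $\epsilon>0$ and set
$$k=\lceil n^{(1+\epsilon)/d}\rceil^d,\quad h=h_0,\quad N=\lceil2/\epsilon\rceil,\quad\pi_0=\frac{a+b}2,\quad\nu=\frac\kappa2(1-\pi_0)^N .$$
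In each cube, let $Z$ be the product of $(1-\delta_i)/(1-\pi_0)$ over the units that have already arrived there. Each of the first $N$ units in a cube of sign $\sigma$ is recorded with probability $\pi_0/(1+\theta\sigma\nu Z)$. This lies in $[a,b]$, because $\nu Z\le\kappa/2$. Later units are recorded with probability $\pi_0$.

Condition on $X_1,\dots,X_n$, and consider a cube with at most $N$ units. By induction on the arrivals, the joint probability of the sign $\sigma$ and the observations in the cube is $(1+\theta\sigma\nu Z)/2$ times the likelihood under sign $\sigma$ and constant propensity $\pi_0$.

Now $Z=0$ unless all responses in the cube are missing. In that case the likelihood does not depend on $\sigma$. After summing over $\sigma$, the law is therefore free of $\theta$.

The probability that some cube has more than $N$ units is at most $k(n/k)^{N+1}\le1/n$. Lemma 2 gives the lower bound $cn^{-(1+\epsilon)s/d}$ for all three risks. This completes the proof of Theorem 1. ∎

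### B.6 Lower bounds in Theorem 2

Let $\alpha<d/2$. Take $L=v=1$, $\tau=\varepsilon=1/2$, $k$ as in (8), and $u=\lceil C_1k^{\alpha/d}\rceil$. For $C_1$ large, the propensity scores (9) belong to $\mathcal H^\alpha(M)$, whatever the levels of the cubes.

Here $\Gamma=4u+2$. With $\nu=1/(2\Gamma)$,
$$k\nu^2\asymp k^{1-2\alpha/d}\to\infty,\qquad B\nu\asymp(nh\log^4n)^{-\rho_\alpha}.$$
Take $h=h_0$ for the mean and the global risk, and $h=n^{-\rho_\alpha/(\beta+\rho_\alpha)}$ for the local risk. In both cases $B\nu=o(h^\beta)$, so Lemmas 2 and 5 prove Part 1.

If $\alpha\ge d/2$, then $\rho_\alpha\ge1/2$ and the complete-data bound suffices. Together with Section A.4, this proves Part 2. ∎
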